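# Exponential and polynomial time in Powell's method of minimizing without derivatives

Claude

*Autonomous unpublished manuscript*

**Powell's second procedure guards its search directions against linear dependence by a determinant test. This paper bounds the number of iterations it needs when the line searches are exact. A counter-example shows that it can take exponentially many iterations, in the number of variables n, to halve the error of a convex quadratic whose condition number is bounded by an absolute constant. The test is then given a fixed positive margin. On convex quadratics the number of iterations becomes polynomial in n and in the logarithms of the condition number and the accuracy. On every twice continuously differentiable, strongly convex function the modified procedure converges linearly, with an asymptotic factor at most exp(−1/(100n³)) per iteration. The power n³ is best possible. Zangwill's simplification of the procedure, with a fixed threshold and sufficiently many variables, has no such bound.**

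## 1. Introduction

Powell (1964) gave two procedures for minimizing a function by line searches along n directions, which are revised as the calculation proceeds. The first discards a direction at every iteration, and Zangwill (1967) showed that it can be trapped in a subspace even on a quadratic. The second, usually called Powell's method, discards a direction only when a test indicates that a certain determinant will increase. Zangwill proved convergence for a simplification of it and for a new procedure, and noted the absence of results by which their rates could be compared.

Fletcher (1965) observed that, with many variables, the test accepts new directions less often. Brent (1973) used a periodic resetting of the directions instead of the test. Toint and Callier (1977) related rates of convergence to uniform nonsingularity of the directions. We know of no earlier complexity bound for the second procedure itself.

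Section 2 shows that the procedure can take exponential time on well-conditioned quadratics. The result is analogous to that of Klee and Minty (1972) for the simplex method. On the same quadratics, plain coordinate search halves the error in O(n) iterations, so the difficulty is created by the replacement of directions.

Section 3 shows that exponential delay on a quadratic of bounded condition requires exponentially many replacements, and that changing one constant in the test prevents this. The modified procedure takes polynomially many iterations on quadratics. On smooth strongly convex functions, its asymptotic rate has a bound depending on n alone. Section 4 shows that this bound has the correct order, and compares it with the rate of Zangwill's simplification.

Two ideas are borrowed. Requiring each exchange to increase a determinant by a fixed factor is a familiar way to bound the number of exchanges; see Gu and Eisenstat (1996). The matrices in Theorem 6 are those with which Sun and Ye (2021) showed that cyclic coordinate search is slow.

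All line searches are exact, and the procedure is the one in Powell's paper. Some library programs differ from it in their bookkeeping. Zangwill's new procedure, which terminates on quadratics, is not analysed here. Throughout, $n\ge2$, $f^*$ is the minimum of $f$ on $E^n$, and $c$, $C$ denote positive absolute constants.

## 2. Exponential slowness of Powell's Second Procedure

*Powell's Second Procedure*

Let $\xi_1,\dots,\xi_n$ initially be the coordinate directions, and let $x_0$ be given. Iteration $k=0,1,\dots$ starts from $p_0=x_k$.

Step (i): For $r=1,\dots,n$ let $p_r=p_{r-1}+\lambda_r\xi_r$ minimize $f$ along $\xi_r$. Let $\Delta=f(p_{m-1})-f(p_m)$ be the largest of the $n$ decreases.

Step (ii): Put $f_1=f(p_0)$, $f_2=f(p_n)$, $f_3=f(2p_n-p_0)$, and test whether
$$f_1-2f_2+f_3<2\Delta. \tag{1}$$

Step (iii): If (1) fails, keep the directions and set $x_{k+1}=p_n$. If it holds, delete $\xi_m$ and append $s=p_n-p_0$ to the list. In that case obtain $x_{k+1}$ by minimizing from $p_n$ along $s$.

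Powell wrote the test as the pair of inequalities
$$f_3<f_1,\qquad 2(f_1-2f_2+f_3)(f_1-f_2-\Delta)^2<\Delta(f_1-f_3)^2.$$
The shorter form (1) is known, and the equivalence is easily checked. With $D=f_1-f_2\ge\Delta$ and $2q=f_1-2f_2+f_3$, the pair reads $q<D$ and $(\Delta-q)(D^2-q\Delta)>0$. This holds exactly when $q<\Delta$.

In this section $f$ is a quadratic with positive definite Hessian $A$ of condition number $\kappa$. Lengths, inner products and volumes refer to $\|v\|^2=v^TAv$. Let $\ell$ be the length of the longest step in (i), and let $\sigma=\|s\|$. Let $\delta\le1$ be the volume spanned by the directions when each is scaled to unit length. Initially
$$\delta^2=\det A\Big/\prod_rA_{rr}\ge\kappa^{-n}.$$

**Theorem 1** (Powell): The index $m$ is that of a longest step. A replacement occurs exactly when $\sigma<\ell$, and it multiplies $\delta$ by $\ell/\sigma$.

PROOF: Each search decreases $f$ by half the squared length of its step, and the left side of (1) is $\sigma^2$. For unit directions, substituting $s/\sigma=\sum_r\lambda_r\xi_r/\sigma$ for $\xi_m$ multiplies the volume by $|\lambda_m|/\sigma$. Q.E.D.

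The squared singular values of $n$ unit directions sum to $n$, so any $n-1$ of them have product less than 3. Consequently every vector $g$ satisfies
$$\|g\|^2\le3n\delta^{-2}\max_r\,(g\cdot\xi_r)^2. \tag{2}$$

**Corollary 1.1**: Each iteration multiplies $f-f^*$ by at most $1-\kappa^{-n}/(3n^3)$.

PROOF: Take the minimizer as origin. Then $|p_0\cdot\xi_r|=|(p_0-p_r)\cdot\xi_r|\le n\ell$, so (2) gives $\|p_0\|^2\le3n^3\kappa^n\ell^2$. The iteration reduces $\|p_0\|^2$ by at least $\ell^2$. Q.E.D.

Thus the procedure converges on quadratics. The exponential dependence on $n$ in this estimate cannot be removed.

**Theorem 2**: There is an absolute constant $\kappa_0$ with the following property. For every $n\ge67$ there are a positive definite quadratic with $\kappa\le\kappa_0$ and a starting point for which Powell's Second Procedure gives
$$f(x_k)-f^*>\tfrac12\,(f(x_0)-f^*)\qquad\text{for all }k\le(4/3)^{(n-66)/2}.$$

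The test protects the product of the singular values, but not the smallest of them. When $n$ directions are each moderately oblique, the product is already exponentially small. The example gathers these moderate defects into a single very large one. The procedure then enters a nearly periodic motion in which every iteration passes the test, but only just.

PROOF: By a linear change of variables we may take $f(p)=\frac12\|p\|^2$ and choose the initial directions freely. The matrix $A$ is then the Gram matrix of the normalized directions. A search along $\xi$ ends at the point of its line which is orthogonal to $\xi$.

We use one device to shorten steps. To *split* a unit direction $\xi$, adjoin 15 new dimensions. Replace $\xi$ in the list by an orthonormal basis of the span of $\xi$ and these dimensions, each basis vector having inner product $\frac14$ with $\xi$. From a point of the old space, these 16 searches have the same effect as one search along $\xi$, but each step is a quarter as long. The singular values of the directions are unchanged, except that the value 1 is adjoined.

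We work in dimension $J+6$, where $J=n-66$, and split four directions.

*The construction.* Let
$$e,\ a,\ b,\ w_1,\ w_2,\ w_3,\ u_1,\dots,u_J$$
be an orthonormal basis. Let $\epsilon_0$ be a sufficiently small absolute constant, and put $\epsilon=\epsilon_0(3/4)^{J/2}$ and $\zeta=1+\epsilon^2$. Define positive numbers $\alpha,\beta,t$ by
$$\frac{\epsilon^2}{\zeta(\alpha^2+\epsilon^2)}=\frac12+\epsilon,\qquad
\frac{\alpha^2}{5}+\beta^2=\frac{\zeta\epsilon^2}{4},\qquad
t\Big(11+\frac{14\beta^2}{\epsilon^2}-\epsilon^2\Big)=\frac{4\zeta}{3}. \tag{3}$$
As $\epsilon\to0$ we have $\alpha/\epsilon\to1$, $\beta^2/\epsilon^2\to1/20$ and $t\to40/351$. Also $\alpha<\epsilon$. We may therefore assume $\epsilon/5<\beta<\epsilon/4$ and $1/10<t<1/8$. Set
$$c_1=a+2w_1,\qquad c_2=b+2w_2,\qquad d_0=\frac\epsilon2(\epsilon e-b)+\beta w_3-\frac\alpha5c_1,$$
$$W=-\frac{(1+t)\alpha}{2}\,w_1-\frac{5t\epsilon}{4}\,w_2-\frac{\epsilon^2(2\zeta+t\zeta+t\epsilon^2)}{4\beta}\,w_3.$$
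Let $u_0=W/\|W\|$, and let $u_0,o_1,o_2$ be an orthonormal basis of the span of $w_1,w_2,w_3$. Put
$$v_0=-t\Big(\frac\alpha5c_1+\frac\epsilon2c_2+d_0\Big)=y_0-h_0e,$$
where $y_0=-t(\epsilon w_2+\beta w_3)$ and $h_0=t\epsilon^2/2$.

Next let $h_j=(4/3)^jh_0$, let $N_0=N_1=\|y_0\|^2$, and let
$$N_j=\tfrac43N_{j-2}+\tfrac19\zeta h_{j-1}+\tfrac4{27}h_{j-2}^2\qquad(j\ge2). \tag{4}$$
For $1\le j\le J$ define
$$y_j=\sqrt{N_j}\,u_j,\qquad v_j=y_j-h_je,\qquad d_j=v_j-v_{j-1}=y_j-y_{j-1}-\tfrac13h_{j-1}e.$$
Finally define the points
$$P_0=\zeta e+\alpha a,\qquad P_1=P_0+W,\qquad P_{j+1}=P_j+\frac{4\|d_j\|^2}{N_j}\,y_j\quad(1\le j<J).$$

By *state $j$* we mean the point $P_j$ with the ordered directions
$$c_1,\ c_2,\ d_0,\dots,d_j,\ o_1,\ o_2,\ u_J,\dots,u_j,$$
of which $c_1,c_2,o_1,o_2$ are split. The procedure is started in state $J$.

Induction in (4) shows that $N_j$ is nondecreasing. Hence so is
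$$\|d_j\|^2=N_j+N_{j-1}+\tfrac19h_{j-1}^2\qquad(j\ge1).$$
We have $h_J=t\epsilon_0^2/2$, and (4) may be written
$$\frac{N_j}{h_j}=\frac34\,\frac{N_{j-2}}{h_{j-2}}+\frac{\zeta+h_{j-2}}{12}.$$
Since $N_0/h_0=2t(1+\beta^2/\epsilon^2)$, it follows that
$$h_j/12\le N_j\le h_j\qquad(0\le j\le J). \tag{5}$$
The increments $P_{j+1}-P_j$ are orthogonal to one another and to $P_0$, and their squared lengths are $O(h_j)$. Thus
$$\|P_J\|^2=1+O(\epsilon_0^2). \tag{6}$$

Write $X_j=(P_{j+1}-P_j)\cdot y_j$. Then $X_0=h_0\{\zeta+t(3+\epsilon^2)\}$, and $X_j=4\|d_j\|^2$ for $j\ge1$. We have
$$X_{j-1}=3N_j+4N_{j-1}-\tfrac13\zeta h_{j-1}\qquad(1\le j\le J).$$
For $j=1$ this is the last equation of (3), and for $j\ge2$ it is (4). Also
$$P_j\cdot d_j=-X_{j-1}-\tfrac13\zeta h_{j-1},\qquad v_{j-1}\cdot d_j=-N_{j-1}+\tfrac13h_{j-1}^2.$$
Combining these equations gives
$$(P_j-v_{j-1}+3d_j)\cdot d_j=0. \tag{7}$$
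For $1\le i<j$ we have $(P_j-P_i)\cdot d_i=X_i=4\|d_i\|^2$. Hence (7), with index $i$, also gives
$$(P_j-v_i)\cdot d_i=0\qquad(1\le i<j). \tag{8}$$

*The first $J$ iterations.* We show that one iteration leads from state $j\ge1$ to state $j-1$.

The steps along $c_1,c_2,d_0$ are $t\alpha c_1/5$, $t\epsilon c_2/2$ and $td_0$. Indeed, with $W_i=W\cdot w_i$, the three orthogonality conditions are
$$\alpha+2W_1+t\alpha=0,\qquad 2W_2+\tfrac52t\epsilon=0,$$
$$\tfrac12\zeta\epsilon^2-\tfrac15\alpha^2-\tfrac25\alpha W_1+\beta W_3+t(\tfrac14\epsilon^4+\beta^2)=0,$$
and they follow from (3) and the definition of $W$. The point reached is $P_j-v_0$.

By (8), the steps along $d_1,\dots,d_{j-1}$ are $-d_1,\dots,-d_{j-1}$. By (7), the next step is $3d_j$. The point is now
$$P_j+3v_j-4v_{j-1}=P_j+3y_j-4y_{j-1}.$$
The remaining directions are orthonormal and orthogonal to $P_j$. Searching along them leaves
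$$s=-4(y_{j-1}\cdot u_{j-1})\,u_{j-1}.$$
This is nonzero; for $j=1$ the reason is that $X_0>0$.

Now $\|3d_j\|^2>18N_{j-1}>\sigma^2$. Moreover $3d_j$ is strictly the longest step:

- the first three steps are shorter than $2t\epsilon\le2\sqrt{N_0}$;
- the steps $-d_i$ have length at most $\|d_j\|$;
- the final steps have length at most $\max(3\sqrt{N_j},\,4\sqrt{N_{j-1}})$.

By Theorem 1, $d_j$ is deleted and $u_{j-1}$ is appended. The search along $u_{j-1}$ ends at $P_{j-1}$, as required.

*The next iteration.* In state 0 the step along $c_1$ is $-\alpha c_1/5$, and the step along $c_2$ is zero. By the second equation of (3), the step along $d_0$ is $-d_0$, and $\|d_0\|^2=\zeta\epsilon^2/2$. The remaining searches remove the component $-\beta w_3$. Hence
$$s=-\tfrac12\epsilon(\epsilon e-b),\qquad\sigma^2=\zeta\epsilon^2/4.$$
All the other steps have squared length below $\zeta\epsilon^2/4$, so $d_0$ is deleted. The new point and the new unit direction are
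$$p=e+\alpha a+\epsilon b,\qquad u=(\epsilon e-b)/\sqrt\zeta. \tag{9}$$

*The nearly periodic motion.* Suppose the directions are $c_1,c_2,o_1,o_2,u_J,\dots,u_0,u$. Suppose also that the point $p$ and the unit vector $u$ are orthogonal and lie in the span of $e,a,b$. Let $y\ne0$ be the component of $p$ in the plane of $a,b$, and put
$$\chi=\frac{(y\cdot u)^2}{\|y\|^2},\qquad\psi=(e\cdot u)^2.$$
At (9) we have $\chi=\frac12+\epsilon$ and $0<\psi<\epsilon^2$. Assume more generally that
$$\tfrac12<\chi\le\tfrac12+\epsilon,\qquad0<\psi<3\epsilon^2. \tag{10}$$

The searches preceding $u$ lead to $p-y/5$. The step along $u$ therefore has length $\sqrt\chi\,\|y\|/5>0.14\|y\|$, while $\sigma=\sqrt{1-\chi}\,\|y\|/5$.

After splitting, the steps for $c_1,c_2$ have length at most $\|y\|/(4\sqrt5)$, and those for $o_1,o_2$ at most $\|y\|/10$. We have $(W_1^2+W_2^2)^{1/2}<0.6\epsilon$ and $|W_3|>2\epsilon$. The step along $u_0$ is thus shorter than $\frac25(0.3)\|y\|=0.12\|y\|$. The steps along $u_1,\dots,u_J$ vanish.

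Consequently $u$ is replaced by the unit vector $u'$ along $y-(y\cdot u)u$, and the new point is $p'=p-(p\cdot u')u'$. The relation $p\cdot u=0$ gives $(p\cdot e)^2\psi=\chi\|y\|^2$. Therefore
$$\|p\|^2-\|p'\|^2=\frac{\|y\|^2}{1-\chi}\le18\epsilon^2\|p\|^2. \tag{11}$$

The point $p'\ne0$ is orthogonal to $u$ and $u'$, and hence to $y$. So its component $y'$ is orthogonal to $y$, and $p'\cdot u=0$ gives
$$(p'\cdot e)^2\psi=(1-\chi-\psi)\|y'\|^2.$$
In particular $y'\ne0$. Likewise $p'\cdot u'=0$ gives $(p'\cdot e)^2\psi'=\chi'\|y'\|^2$. Computing $\psi'$ from the definition of $u'$, we obtain
$$\psi'=\frac{\chi}{1-\chi}\,\psi,\qquad\chi'=\chi-\psi'. \tag{12}$$

Under (10) we have $\chi/(1-\chi)\le\exp(5\epsilon)$. By induction, after $i\le1/(5\epsilon)$ of these iterations,
$$\psi\le\epsilon^2\exp(5\epsilon i)<3\epsilon^2,\qquad\chi\ge\tfrac12+\epsilon-3i\epsilon^2\ge\tfrac12+\tfrac25\epsilon.$$
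Thus (10) persists, and (11) gives $\|p\|^2\ge1-4\epsilon$ throughout. By (6) this exceeds $\frac12\|P_J\|^2$. Since $1/(5\epsilon)\ge(4/3)^{J/2}$, the assertion about the error follows.

*The condition number.* It suffices to consider the normalized directions of state $J$ before splitting. Write $\hat y_j=y_j/\sqrt{N_j}$; these vectors are orthonormal.

For $j\ge1$, the vector $d_j/\|d_j\|$ has coefficients at most 1 in modulus on $\hat y_j$ and $\hat y_{j-1}$, and a coefficient $O(\sqrt{h_j})$ on $e$. Since $\sum h_j=O(1)$ and there are only six other directions, the largest singular value is $O(1)$.

For the smallest singular value, we express each vector $z$ as a combination of the normalized directions, with coefficient norm $O(\|z\|/\epsilon_0)$. This also proves that they form a basis.

By (5) and the identity $v_j=v_0+d_1+\dots+d_j$, the vector $v_j/\sqrt{N_j}$ has coefficient $O((3/4)^{(j-i)/2})$ on the normalized $d_i$, for $0\le i\le j$. The bound for $i=0$ applies also to $c_1,c_2$. By summing the geometric series, $\sum_jz_jv_j/\sqrt{N_j}$ has coefficient norm $O((\sum z_j^2)^{1/2})$. Next,
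$$e=\frac{\sqrt{N_J}}{h_J}\Big(u_J-\frac{v_J}{\sqrt{N_J}}\Big),\qquad
\hat y_j=\frac{v_j}{\sqrt{N_j}}+\frac{h_j}{\sqrt{N_j}}\,e.$$
Here $\sqrt{N_J}/h_J=O(1/\epsilon_0)$ and $\sum h_j^2/N_j=O(\epsilon_0^2)$. This proves the required bound on the span of $e,\hat y_0,\dots,\hat y_J$.

The number $u_0\cdot\hat y_0=X_0/(\|W\|\sqrt{N_0})$ is bounded below by an absolute constant. So $w_1,w_2,w_3$ are bounded combinations of $\hat y_0,o_1,o_2$. Lastly, $a=c_1-2w_1$ and $b=c_2-2w_2$. The bound therefore holds on the whole space, and $\kappa=O(\epsilon_0^{-2})$. Q.E.D.

All the decisions in this run rest on strict inequalities. The conclusion therefore persists on an open, though possibly very small, set of quadratics and starting points.

For comparison, suppose the coordinate directions are never changed. The identity $p_0\cdot\xi_r=(p_0-p_r)\cdot\xi_r$ then gives $\|p_0\|^2\le\kappa_0n\sum\lambda_r^2$ for unit directions. Plain coordinate search thus halves the error of the same quadratic in $O(n)$ iterations.

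## 3. A modification of Powell's Second Procedure

*Powell's Second Procedure (with a margin)*

Choose $\eta$ with $0\le\eta\le1$. Proceed as before, but in Step (ii) test whether
$$(1+\eta)^2(f_1-2f_2+f_3)<2\Delta. \tag{13}$$

The choice $\eta=0$ is Powell's procedure. Theorems 3 and 4 include that case.

Let $f$ be convex and twice continuously differentiable, with Hessian $H(x)$. Assume that for some $\mu>0$
$$\mu I\preceq H(x)\preceq\kappa\mu I\qquad\text{on }S=\{x:f(x)\le f(x_0)\}. \tag{14}$$
Write $\|v\|_x^2=v^TH(x)v$ and $F=f(x_0)-f^*$. Fix $0<\omega\le cn^{-5}$, with $c$ sufficiently small. As $S$ is compact, there is a radius $\varrho>0$ such that
$$(1+\omega)^{-1}H(x)\preceq H(y)\preceq(1+\omega)H(x)\qquad\text{if }x\in S,\ \|y-x\|_x\le\varrho. \tag{15}$$
For a quadratic we may take $\varrho=\infty$. These quantities enter only the analysis.

Let $\ell_k,\sigma_k,\delta_k$ be the quantities of Section 2 at iteration $k$, measured in $\|\cdot\|_{x_k}$. Thus $\sigma_k\le n\ell_k$, $\delta_k\le1$ and $\delta_0\ge\kappa^{-n/2}$. If a replacement occurs, put
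$$\gamma_k=\|p_m-p_{m-1}\|_{x_k}/\sigma_k.$$
Otherwise put $\gamma_k=1$.

Call iteration $k$ *short* if $f(x_k)-f(x_{k+2})\le\varrho^2/(100n)^2$, and *long* otherwise. The total number $B$ of long iterations satisfies
$$B\le2\cdot10^4\,n^2F/\varrho^2. \tag{16}$$
A short iteration with no replacement will be called *quiet*.

If iteration $k$ is short, all the points $p_r$ and $2p_n-p_0$ of iterations $k$ and $k+1$ lie in the ball (15) about $x_k$. To see this, note that a search from $p$ to $p'$ decreases $f$ by at least $\frac14\min(\|p-p'\|_{p'},\varrho)^2$. Hence $\|p-p'\|_{p'}\le\varrho/(50n)$. If $p$ is in the ball, two uses of (15) give $\|p-p'\|_{x_k}\le\varrho/(25n)$. There are at most $3n$ searches, so the assertion follows by induction.

The next theorem shows that a large increase in the steps must be accompanied by an increase in the determinant, and that failure of the test forces the displacement to shrink.

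**Theorem 3**: Suppose $\delta_k>0$ and $x_k$ is not optimal. Put $K=1+\omega$ if iteration $k$ is short, and $K=\kappa$ if it is long.

(a) In all cases
$$\gamma_k\ge\frac1{Kn},\qquad\delta_{k+1}\ge K^{-n}\gamma_k\delta_k,\qquad\ell_{k+1}\le4K^6n^3\gamma_k\ell_k.$$

(b) At a short iteration with a replacement, $\gamma_k\ge(1+\eta)/(1+\omega)$.

(c) At a quiet iteration,
$$\ell_k\le3\sigma_k,\qquad\sigma_{k+1}\le\exp\Big(-\frac1{80n^3}\Big)\sigma_k.$$

PROOF: Use the inner product of $H(x_k)$, scale the directions to unit length, and omit the suffix $k$. Primes refer to iteration $k+1$. As the directions span the space, $f$ decreases in Step (i), so $\ell,\sigma>0$.

On the segments joining the points reached by the searches, the Hessian lies between $K^{-1}H(x_k)$ and $KH(x_k)$. A step of length $|\lambda|$ therefore decreases $f$ by an amount between $\lambda^2/(2K)$ and $K\lambda^2/2$.

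(a) The choice of $m$ gives $|\lambda_m|\ge\ell/K$, whence $\gamma\ge1/(Kn)$. A replacement multiplies the volume by $\gamma$. Passing to the metric at $x_{k+1}$ multiplies it by at least $K^{-n}$.

The derivative along $\xi_r$ vanishes at $p_r$, so at $p_n$ its modulus is at most $Kn\ell$. If there is a replacement, the derivative at $p_n$ along $s/\sigma$ has modulus at most
$$Kn^2\ell^2/\sigma\le K^2n^2\gamma\ell.$$
The additional step then has length at most $K^3n^2\gamma\ell$.

In either case, the derivatives at $x_{k+1}$ along the current directions are bounded in modulus by $G=2K^4n^2\gamma\ell$. Let $\ell'$ be the longest step of the next Step (i), in the present metric. Convexity gives
$$\ell'^2/(2K)\le f(p_0')-f(p_n')\le nG\ell'.$$
Thus $\ell_{k+1}\le\sqrt K\,\ell'\le4K^6n^3\gamma\ell$.

(b) At a short iteration, $f_1-2f_2+f_3$ lies between $\sigma^2/K$ and $K\sigma^2$. If (13) holds, then $(1+\eta)^2\sigma^2/K<K\lambda_m^2$, as required.

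(c) If (13) fails, the same estimates give $\ell\le(1+\eta)K\sigma\le3\sigma$.

Compare the two successive sweeps by putting $z_r=p_r'-p_r$. Then $z_0=s$, $z_n=s'$, and $z_r=z_{r-1}+\nu_r\xi_r$, where $\nu_r=\lambda_r'-\lambda_r$. The derivative along $\xi_r$ vanishes at both $p_r$ and $p_r'$. Integrating the Hessian between these points gives
$$|\xi_r\cdot z_r|\le\omega\|z_r\|.$$
Hence
$$\|z_{r-1}\|^2\ge(1-2\omega^2)\|z_r\|^2+\tfrac12\nu_r^2.$$
It follows that $\|z_r\|^2\le2\sigma^2$ for all $r$, and that
$$\|s'\|^2\le(1+4n\omega^2)\sigma^2-\tfrac12\sum_r\nu_r^2. \tag{17}$$

On the other hand, $|\xi_r\cdot s|\le|\xi_r\cdot z_r|+\|z_r-z_0\|$. Therefore
$$\sigma^2=\sum_r\lambda_r\,\xi_r\cdot s\le3n\sigma\Big(2\omega\sigma+\sum_r|\nu_r|\Big).$$
So $\sum|\nu_r|\ge\sigma/(4n)$, and $\sum\nu_r^2\ge\sigma^2/(16n^3)$. Substituting in (17) and changing the metric,
$$\sigma_{k+1}^2\le(1+\omega)\Big(1+4n\omega^2-\frac1{32n^3}\Big)\sigma^2\le\Big(1-\frac1{40n^3}\Big)\sigma^2.$$
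Q.E.D.

By (a), the directions remain linearly independent. The error can now be bounded in terms of the number of replacements.

**Theorem 4**: Assume (14), and let $0\le\eta\le1$. If $R$ of the first $k$ iterations are short and make a replacement, then
$$f(x_k)-f^*\le F\exp\Big\{-\frac{k}{50n^3}+CR\log n+C(B+1)\,n\log(2\kappa)\Big\}.$$

PROOF: We may suppose $x_k$ is not optimal. Put $\Gamma=\sum_{j<k}\log\gamma_j$. Theorem 3(a) gives
$$\log\delta_k\ge\Gamma-n\omega k-(B+1)\,n\log\kappa. \tag{18}$$

The quiet iterations among the first $k$ form at most $R+B+1$ runs of consecutive iterations. Consider a run $j,\dots,j+q-1$. Using $\sigma_j\le n\ell_j$, then Theorem 3(c), and Theorem 3(a) at its last iteration, we obtain
$$\ell_{j+q}\le Cn^4\exp\Big(-\frac q{80n^3}\Big)\ell_j.$$
Apply Theorem 3(a) to all the other iterations and multiply. The result is
$$\log\frac{\ell_k}{\ell_0}\le\Gamma-\frac k{80n^3}+C(R+1)\log n+CB\log(n\kappa). \tag{19}$$

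The derivatives at $x_k$ along the unit directions have modulus at most $\kappa n\ell_k$. Let $g=H(x_k)^{-1}\nabla f(x_k)$. By (14) and (2),
$$f(x_k)-f^*\le\tfrac12\kappa\|g\|_{x_k}^2\le\tfrac32\kappa^3n^3\ell_k^2/\delta_k^2.$$
Also $\ell_0^2\le2\kappa F$, so
$$f(x_k)-f^*\le3\kappa^4n^3F\Big(\frac{\ell_k}{\delta_k\ell_0}\Big)^2.$$
Subtract (18) from (19). The term $\Gamma$ cancels, and $n\omega\le1/(400n^3)$, which gives the theorem. Q.E.D.

For a quadratic $B=0$. Thus exponential delay of Powell's own procedure, on a quadratic of bounded condition, requires exponentially many replacements. A positive margin excludes this.

**Theorem 5**: Assume (14), and let $0<\eta\le1$. Let $\varrho$ satisfy (15) with $\omega=c\eta n^{-5}$. Then for every $k$
$$f(x_k)-f^*\le F\exp\Big\{-\frac{k}{100n^3}+\frac C\eta\Big(1+\frac{n^2F}{\varrho^2}\Big)n\log n\,\log(2\kappa)\Big\}.$$

PROOF: Again suppose $x_k$ is not optimal. By Theorem 3(a) and (b),
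$$\Gamma\ge\tfrac12\eta R-B\log(n\kappa).$$
Since $\delta_k\le1$, inequality (18) yields
$$R\le\frac2\eta\big\{n\omega k+2(B+1)\,n\log(2\kappa)\big\}.$$
Substitute this in Theorem 4. For small enough $c$, the term containing $\omega$ contributes at most $k/(100n^3)$. Finally use (16). Q.E.D.

**Corollary 5.1**: Let $0<\eta\le1$ and $M>1$. On a positive definite quadratic of condition number $\kappa$, the error is divided by $M$ within
$$100n^3\log M+C\eta^{-1}n^4\log n\,\log(2\kappa)$$
iterations.

**Corollary 5.2**: Let $0<\eta\le1$, and let $f$ be strongly convex and twice continuously differentiable. From every starting point the iterates converge to the minimizer, and
$$\limsup_{k\to\infty}\,(f(x_k)-f^*)^{1/k}\le\exp\Big(-\frac1{100n^3}\Big).$$

Both follow directly from Theorem 5. In the second, (14) holds for some $\kappa$ because $S$ is compact.

## 4. Comparison of the rates

The power of $n$ in Corollary 5.2 cannot be reduced, with or without a margin.

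**Theorem 6**: For every sufficiently large $n$ there are a positive definite quadratic and a non-optimal starting point such that, for all $0\le\eta\le1$ and all $k$,
$$f(x_k)-f^*\ge\tfrac12F\exp(-Ck/n^3).$$

PROOF: Put $\theta=4/n$. For a point with coordinates $t_1,\dots,t_n$ let
$$f=\tfrac12\theta\sum_rt_r^2+\tfrac12\Big(\sum_rt_r\Big)^2.$$
Let $z_0=\exp(2\pi i/n)$. The map $z\mapsto z_0\{1+\theta(1-z)\}^{1/n}$ sends the disc $|z-z_0|\le n^{-2}$ into a concentric disc of radius $O(n^{-3})$. It therefore has a fixed point $z=z_0+O(n^{-3})$, and
$$\theta+\sum_{j=0}^{n-1}z^j=0,\qquad|z|^{2n}=|1+\theta(1-z)|^2=1+O(n^{-3}).$$

Put $a_j=\operatorname{Re}z^{-j}$ and start at $(a_1,\dots,a_n)$. We have
$$\theta a_j+(a_j+a_{j-1}+\dots+a_{j-n+1})=0,$$
which is the equation of an exact coordinate search. As long as no direction is replaced, the coordinates of $x_k$ are thus $a_{kn+1},\dots,a_{kn+n}$.

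For $1\le r\le n$ we have $z^{-r}=z_0^{-r}+O(n^{-2})$. Hence, uniformly in complex $Z$ as $n\to\infty$,
$$\theta\sum_r(\operatorname{Re}Zz^{-r})^2=(2+o(1))|Z|^2,\qquad
\max_r(\operatorname{Re}Zz^{-r})^2\le(1+o(1))|Z|^2. \tag{20}$$

The coordinate changes at iteration $k$ have this form, with $Z=z^{-kn}(z^{-n}-1)\ne0$. So $\sigma^2\ge(2-o(1))|Z|^2>\ell^2$, and no replacement ever occurs.

Applying (20) with $Z=z^{-kn}$ gives $f(x_k)\ge(1-o(1))|z|^{-2nk}$. Finally $\sum_ra_r=O(1/n)$, so $F=1+o(1)$. Q.E.D.

Zangwill's simplification differs from Powell's procedure in two relevant ways. It searches along $s$ at every iteration. It also measures the directions in the Euclidean norm, and accepts a replacement when their determinant remains at least a given threshold $\tau\in(0,1]$. It has no counterpart of Corollary 5.2.

**Theorem 7**: Let $n=3q$ with $q>\tau^{-2}$, and let $\kappa>16$. There are a positive definite quadratic of condition number $\kappa$ and a starting point such that every iteration of Zangwill's simplified procedure multiplies the error by at least $1-16/\kappa$.

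PROOF: Put $\theta=(\kappa-1)/(\kappa+1)$ and $h=1-\theta^2\le4/\kappa$. Take the sum of $q$ copies of
$$x^2+2\theta xy+y^2+z^2$$
in separate variables, and start each copy at $(1,-\theta,h)$.

While the copies move alike, every coordinate step occurs $q$ times in $s$. A replacement would reduce the Euclidean determinant from 1 to at most $q^{-1/2}<\tau$. So none is made, and the copies continue to move alike.

From a point with $y=-\theta x$ and $z=\pm hx$, the coordinate searches give the displacement $-(hx,hy,z)$. The minimum on this line is at $2/(1+h)$ times the displacement, namely at
$$\frac{1-h}{1+h}\,(x,y,-z).$$
This point has the same form as before. The error is therefore multiplied at every iteration by $(1-h)^2/(1+h)^2\ge1-4h\ge1-16/\kappa$. Q.E.D.
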